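# Layer Profiles of the Unfolded Adjacency Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every subset of the layers of a multilayer stochastic block model has its own unfolded adjacency spectral embedding, so the quality of the embedding is a function on sets of layers. We determine exactly which functions arise, up to scale. If the edge probabilities are confined to an interval on which the Bernoulli variance ranges from $m$ to $M$, they are the functions whose value on each set exceeds $\kappa=4mM/(m+M)^2$ times their total over any fractional partition of that set. This holds both for the Chernoff information of the limiting Gaussian distributions and for the true misclassification exponent. With unrestricted probabilities every positive function occurs, so every added layer may make the embedding worse. As a consequence we disprove a conjecture of Jones and Rubin-Delanchy and find its exact range of validity. We also show that embedding all the layers comes within a factor $\kappa$ of the best subset, and that guaranteeing any larger constant factor is NP-hard.

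**Contents.** 1 Introduction. 2 Layer profiles. 3 Models with two communities. 4 Layer selection. 5 Conclusion. References. Appendix.

## 1 Introduction

The same nodes are often observed through several networks, which may record different kinds of interaction or different periods of time. Before embedding such data, an analyst must decide which of the networks to use. Jones and Rubin-Delanchy [11] introduced the *unfolded adjacency spectral embedding* (UASE), computed from the leading singular vectors of the adjacency matrices placed side by side, and proved that its rows are asymptotically Gaussian. Because the layers are never added together, their signals cannot cancel as they can in an average. One might therefore expect further layers to do little harm.

Spectral embeddings of block models are usually compared through the Chernoff information of their limiting Gaussian distributions. This criterion was proposed by Tang and Priebe [18] and developed in [3, 9, 15]. For the UASE, it is shown in [11, Section 6] that identically distributed layers always help, and an example is given in which two layers together have $0.96$ times the information of the better one. On the basis of simulations, the authors conjecture that the embedding of all the layers beats at least one subset of each smaller size. In particular, it would always beat the worst single layer.

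Other work quantifies the dilution of strong layers by weak ones. Paul and Chen [16] compare a multilayer model with its aggregate, while Chen and Hero [4] and Huang, Weng and Feng [10] analyse weighted averages of layers. Closest to our setting, Baharav, Nicol, Irizarry and Ma [1] compute the limiting accuracy of the singular vectors of concatenated matrices under homoskedastic noise, and study the effect of discarding or weighting them.

We ask a different question: *which functions on the subsets of layers can be the performance of the UASE?* An answer gives every valid comparison between the embeddings of different subsets at once.

The answer (Theorem 2) is an explicit open polyhedral cone, which depends on the permitted edge probabilities only through the Kantorovich constant $\kappa$ of their variances. The cone is unchanged if the Gaussian criterion is replaced by the true error exponent. For $k$ layers, the conjecture of [11] holds for subsets of size $j$ exactly when $\kappa k\ge j$ (Corollary 4), and every ranking of the subsets occurs exactly when $\kappa k<1$ (Corollary 3). Two communities suffice for the full embedding to be worse than that of every proper subset, by an arbitrary factor (Proposition 5). Nevertheless, unless P = NP, no efficient rule for selecting layers has a better constant-factor guarantee than using them all (Theorem 6).

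Several ingredients have precedents. The constant $\kappa$ is the classical bound on the efficiency of ordinary least squares (see [2]), and Meng and Xie [14] discuss how least squares can deteriorate as heteroskedastic data are added. We need a version of this bound for Chernoff information (Proposition 8). Its analogue for the Bhattacharyya distance is essentially the one-step bound for gradient descent of de Klerk, Glineur and Taylor [6]; our task is to show that optimising the Chernoff parameter costs nothing further. The cone is described using the totally balanced cover of Shapley and Shubik [17]. Our construction borrows from Kalai and Zemel [12] the idea of writing a set function as a minimum with one term for each subset.

Section 2 defines layer profiles and states the characterisation. Section 3 treats models with two communities, Section 4 treats layer selection, and Section 5 concludes. The longer proofs are in the Appendix.

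## 2 Layer profiles

We use the generalised multilayer stochastic block model of [11] in the dense regime. All parameters are fixed as $n\to\infty$, and we condition on the community labels.

Throughout, $J\subset(0,1)$ is a compact interval with non-empty interior, and
$$v(p)=p(1-p),\qquad m=\min_J v,\qquad M=\max_J v,\qquad \kappa=\frac{4mM}{(m+M)^2}\in(0,1).$$
The letters $S$ and $T$ denote non-empty subsets of $[k]=\{1,\dots,k\}$.

**Definition 1** ($J$-models). There are $n$ nodes, divided into $K\ge2$ communities with positive limiting proportions. Layer $r$ is a binary matrix $\mathbf A^{(r)}$ whose rows are indexed by these nodes and whose columns are divided into $K_r$ classes. The class $c=(r,l)$ contains $(\omega_c+o(1))n$ columns, where $\omega_c>0$. An entry in a row of community $a$ and a column of class $(r,l)$ is Bernoulli with mean $\mathbf B^{(r)}_{al}$, where $\mathbf B^{(r)}\in J^{K\times K_r}$ has rank $K$.

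A layer may be bipartite, directed or undirected. In the last two cases its columns are the $n$ nodes, its classes are their communities, and its diagonal is zero. In the undirected case $\mathbf A^{(r)}$ and $\mathbf B^{(r)}$ are symmetric. Entries are otherwise independent.

We write $\beta_c\in\mathbb R^K$ for the $l$th column of $\mathbf B^{(r)}$, and $\mathcal C_S$ for the set of classes in the layers of $S$. The rank condition means that every layer identifies all the communities on its own.

Let $\mathbf A_S$ be the concatenation of the $\mathbf A^{(r)}$, $r\in S$, and let $\mathbf U\mathbf\Sigma\mathbf V^\top$ be its rank-$K$ truncated singular value decomposition. The (left) UASE of $S$ is $\mathbf X_S=\mathbf U\mathbf\Sigma^{1/2}$.

Our two measures of its quality have a common form. Let $\psi_p$ be one of the cumulant generating functions
$$\psi_p(\theta)=p\theta+\tfrac12v(p)\theta^2\quad\text{(Gaussian)},\qquad \psi_p(\theta)=\log(1-p+pe^\theta)\quad\text{(Bernoulli)},$$
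and put
$$\varphi_t(\theta;p,q)=-(1-t)\,\psi_p(-t\theta)-t\,\psi_q\big((1-t)\theta\big).$$

**Definition 2** (Layer profiles). For communities $a\ne b$, let
$$F_{ab}(S)=\sup_{t\in(0,1),\ u\in\mathbb R^K}\ \sum_{c\in\mathcal C_S}\omega_c\,\varphi_t\big(u^\top\beta_c;\beta_c(a),\beta_c(b)\big),\qquad F(S)=\min_{a\ne b}F_{ab}(S).\tag{1}$$
We call $F$ the *Chernoff profile* $\rho$ in the Gaussian case, and the *error profile* $E$ in the Bernoulli case. Statements about $F$ apply to each of them.

To interpret $E$, let $\mathbf N$ have one row for each column of $\mathbf A_S$, equal to $\beta_c^\top$ if that column has class $c$. We align the embedding using $\mathbf L=n^{-1}\mathbf\Sigma^{1/2}\mathbf V^\top\mathbf N$, which depends on the true parameters, as the alignment in [11] does.

A *classifier* is a Borel map $\chi:\mathbb R^K\to[K]$ that is locally constant on a dense open set. Linear and quadratic discriminant rules are examples. Let $R_n(\chi)$ be the expected proportion of rows of $\mathbf X_S\mathbf L$ that $\chi$ misclassifies.

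**Proposition 1.**

(i) *$n\rho(S)$ is the truncated Chernoff information $\rho_{\mathbf A_S}$ of [11, Section 6].*

(ii) *The matrix $\mathbf L$ is invertible with probability tending to one, and*
$$\sup_\chi\liminf_{n\to\infty}\Big(-\frac1n\log R_n(\chi)\Big)=\sup_\chi\limsup_{n\to\infty}\Big(-\frac1n\log R_n(\chi)\Big)=E(S).$$

*Proof.* Put $\mathbf H=\sum_{\mathcal C_S}\omega_c\beta_c\beta_c^\top$ and $\mathbf G_a=\sum_{\mathcal C_S}\omega_cv(\beta_c(a))\beta_c\beta_c^\top$. In the Gaussian case the sum in (1) is quadratic in $u$, with maximum
$$\frac{t(1-t)}2(\mathbf e_a-\mathbf e_b)^\top\mathbf H\big(t\mathbf G_a+(1-t)\mathbf G_b\big)^{-1}\mathbf H(\mathbf e_a-\mathbf e_b).$$
The Gaussian distributions of [11] are $\mathcal N(\mathbf e_a,n^{-1}\mathbf H^{-1}\mathbf G_a\mathbf H^{-1})$. The display, multiplied by $n$, is their Chernoff divergence without its bounded logarithmic term. This proves (i). Part (ii) is proved in the Appendix. ∎

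### 2.1 Theoretical results

**Definition 3** (Totally balanced cover [17]). A *fractional partition* of $S$ is a family of numbers $\lambda_T\ge0$, $T\subseteq S$, such that $\sum_{T\ni r}\lambda_T=1$ for every $r\in S$. For a real function $f$ on the non-empty subsets of $[k]$, let
$$f^*(S)=\max_\lambda\sum_{T\subseteq S}\lambda_Tf(T),$$
where the maximum is over the fractional partitions of $S$.

**Theorem 2** (Characterisation of layer profiles). *For a real function $f$ on the non-empty subsets of $[k]$, the following are equivalent.*

(i) *$f$ is a positive multiple of the profile $F$ of a $J$-model.*

(ii) *$f(S)>\kappa f^*(S)$ for every $S$.*

(iii) *For every $\epsilon>0$, $f$ is a positive multiple of the profile $F$ of a $J$-model whose layers are all undirected and whose community proportions are within a factor $1+\epsilon$ of one another.*

Thus the Chernoff and error profiles generate the same cone, although they generally differ for a given model. Directed layers, bipartite layers and unbalanced communities do not enlarge it.

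The inequalities in (ii) hold because a row of the UASE behaves like an unweighted least squares estimate. For each pair of communities, it retains at least a fraction $\kappa$ of a quantity that is additive over layers. For the converse we build, for each $S$ with at least two layers, a pair of communities that loses almost nothing on any proper subset of $S$ but suffers almost the full Kantorovich loss on $S$ itself.

**Corollary 3.** *Let $k\ge2$. Every positive function on the non-empty subsets of $[k]$ is proportional to the profile $F$ of an undirected multilayer stochastic block model with invertible block matrices. For a fixed $J$, every ordering of these subsets is induced by the profile of some $J$-model if and only if $\kappa k<1$.*

*Proof.* A positive $f$ satisfies $f^*\le k\max f$, and $\kappa\to0$ as $J$ increases to $(0,1)$. This gives the first claim.

If $\kappa k<1$, the same bound shows that every $f$ close to the constant $1$ satisfies Theorem 2(ii), and these functions induce all orderings. If $\kappa k\ge1$, then $F([k])>\kappa\sum_rF(\{r\})\ge\min_rF(\{r\})$, so $[k]$ cannot come last. ∎

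For example, there is a model in which adding any layer to any set of layers divides the error exponent by exactly ten. In another, every set of odd size is a thousand times better than every set of even size.

**Corollary 4.** *Let $1\le j<k$. Every $J$-model with $k$ layers has a $j$-element set $T$ with $F([k])>F(T)$ if and only if $\kappa k\ge j$.*

*Proof.* Equal weights on the $j$-element sets give a fractional partition of total weight $k/j$. Hence $F([k])>\kappa(k/j)\min_{|T|=j}F(T)$, which proves sufficiency.

If $\kappa k<j$, set $f(T)=|T|$ for $T\ne[k]$ and choose $f([k])\in(\kappa k,j)$. Then $f^*(S)=|S|$ for every $S$, so Theorem 2 realises $f$. ∎

For $F=\rho$, the property in Corollary 4 is the one conjectured in [11]. For instance, the UASE of two layers always beats the worse layer when $J=[0.045,0.955]$, but need not do so when $J=[0.044,0.956]$.

## 3 Models with two communities

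The models built for Theorem 2 have $k2^{k-1}+6(2^k-1)$ communities and nearly singular block matrices. The simulations behind the conjecture used two communities, and we now show that it fails there too.

### 3.1 Directed graphs

Take two communities of equal size, with
$$\mathbf B^{(1)}=\begin{pmatrix}0.02&0.50\\0.01&0.49\end{pmatrix},\qquad \mathbf B^{(2)}=\begin{pmatrix}0.01&0.49\\0.02&0.50\end{pmatrix}.$$
The average variances in the two columns are $v_1=0.01475$ and $v_2=0.24995$. For a single layer the two numbers $u^\top\beta_c$ can be chosen freely, so taking $t=1/2$ gives
$$\rho(\{1\})=\rho(\{2\})\ge\frac{10^{-4}}{16}\Big(\frac1{v_1}+\frac1{v_2}\Big)>4.48\times10^{-4}.$$

For both layers, the sum in (1) is jointly concave in $(t,\,t(1-t)u)$ and invariant under $(t,u_1,u_2)\mapsto(1-t,-u_2,-u_1)$. We may therefore take $t=1/2$ and $u_1=-u_2$, which gives
$$\rho(\{1,2\})=\frac{10^{-4}}{2(v_1+v_2)}<1.89\times10^{-4}.$$

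Each layer alone has more than twice the information of the two together. A single layer allows the sparse column class, which has less noise, to be given more weight than the dense one. The joint embedding forces their weights to be equal.

### 3.2 Undirected graphs

The loss can be unbounded, for any number of layers, in a network with a small dense core and a sparse periphery.

**Proposition 5.** *Fix $k\ge2$. For small $\epsilon>0$, let $y_1=\dots=y_{k-1}=1/2$ and let $y_k>1$ solve $(y_k-1)(y_k-2\epsilon)=(k-1)(1/4-\epsilon)$. Consider the undirected model with block matrices and community proportions*
$$\mathbf B^{(r)}=\begin{pmatrix}\epsilon y_r&\epsilon\\ \epsilon&1/2\end{pmatrix},\qquad \boldsymbol\pi=(1-\epsilon^{3/2},\epsilon^{3/2}).$$
*As $\epsilon\to0$, we have $F(T)=\Omega(\epsilon)$ for every $T\neq[k]$, whereas $F([k])=O(\epsilon^{3/2})$.*

## 4 Layer selection

These results suggest searching for a good subset of layers before embedding. The next theorem bounds the possible gain, and shows that the search is hard even when the parameters are known.

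**Theorem 6** (Worst-case optimality of the full unfolding). *Every $J$-model satisfies $F([k])>\kappa\max_TF(T)$. For every constant $\kappa_1\in(\kappa,1]$, the following task is NP-hard: given the rational block matrices of an undirected $J$-model with equal community proportions, find a set $S$ such that*
$$F(S)\ge\kappa_1\max_TF(T).$$

Here $J$ is fixed, while $k$ and $K$ are part of the input. The first assertion follows from Theorem 2 by partitioning $[k]$ into $T$ and singletons.

## 5 Conclusion

The embeddings of different sets of layers are constrained by the inequalities $F(S)>\kappa F^*(S)$ and, up to scale, by nothing else. When the edge variances are similar, these inequalities justify embedding everything. When the variances differ widely, any ranking of the subsets can occur, and the true error rates behave as irregularly as their Gaussian approximations.

Our results concern the worst case, for the unweighted left embedding of dense graphs. We have not characterised the profiles obtainable with a bounded number of communities, or with optimally weighted layers.

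## References

[1] T. Z. Baharav, P. B. Nicol, R. A. Irizarry and R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

[2] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62, 1975.

[3] J. Cape, M. Tang and C. E. Priebe. On spectral embedding performance and elucidating network structure in stochastic block model graphs. arXiv:1808.04855.

[4] P.-Y. Chen and A. O. Hero. Multilayer spectral graph clustering via convex layer aggregation: theory and algorithms. arXiv:1708.02620.

[5] S. A. Cook. The complexity of theorem-proving procedures. *Proceedings of STOC*, 1971.

[6] E. de Klerk, F. Glineur and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11, 2017.

[7] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

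[8] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[9] I. Gallagher, A. Jones, A. Bertiger, C. E. Priebe and P. Rubin-Delanchy. Spectral embedding of weighted graphs. arXiv:1910.05534.

[10] S. Huang, H. Weng and Y. Feng. Spectral clustering via adaptive layer aggregation for multi-layer networks. arXiv:2012.04646.

[11] A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455.

[12] E. Kalai and E. Zemel. Totally balanced games and games of flow. *Mathematics of Operations Research*, 7, 1982.

[13] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104, 1997.

[14] X.-L. Meng and X. Xie. I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? *Econometric Reviews*, 33, 2014.

[15] J. Park and N. Hao. Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

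[16] S. Paul and Y. Chen. Community detection in multi-relational data with restricted multi-layer stochastic blockmodel. arXiv:1506.02699.

[17] L. S. Shapley and M. Shubik. On market games. *Journal of Economic Theory*, 1, 1969.

[18] M. Tang and C. E. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Annals of Statistics*, 46, 2018.

## Appendix

We first establish lower and upper bounds for $F_{ab}$, and then describe the construction used for Theorems 2 and 6.

The lower bound rests on an inequality for concave functions. In its statement only, $m$ and $M$ are arbitrary numbers with sum one.

**Proposition 7.** *Let $0<m<M$, $m+M=1$ and $\kappa=4mM$. Let $C\in C^2[0,1]$ vanish at $0$ and $1$, and suppose that $w=-C''$ satisfies $m<w<M$ almost everywhere. Put $\Delta=\int_0^1w$. Then*
$$C(\Delta)+C(1-\Delta)>2\kappa\,C(t)\qquad\text{for all }t\in[0,1].$$

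*Proof.* By reflection we may assume $t\le1/2$. Put $x=\min(\Delta,1-\Delta)\in(m,1/2]$.

We have $C(t)=\int_0^1G(t,s)w(s)\,ds$, where $G(t,s)=\min\{s(1-t),t(1-s)\}$. Since $G(x,s)+G(1-x,s)=\min(s,1-s,x)$, we must show that $\int\Gamma w>0$, where
$$\Gamma(s)=\min(s,1-s,x)-2\kappa G(t,s).$$
Note that $\Gamma(0)=\Gamma(1)=0$. Also $\bar\Gamma:=\int\Gamma=x(1-x)-\kappa t(1-t)$ is positive, because $x(1-x)>mM=\kappa/4$.

*Case 1: $\Delta\le1/2$.* Here $(w-m)/(x-m)$ is a probability density, and $\int\Gamma w$ is the average against it of
$$R(s)=m\bar\Gamma+(x-m)\Gamma(s).$$
This function is positive at $0$ and $1$, and concave on each of $[0,t]$ and $[t,1]$. It therefore suffices to show that
$$R(t)=mx(1-x)+(x-m)\min(t,x)-\kappa(2x-m)t(1-t)\ge0.$$

Regard this expression as a function of $x\in[m,1/2]$.

- At $x=m$ it equals $m\{mM-\kappa t(1-t)\}\ge0$.
- For $x\le t$ it is at least $Mx^2-mM(2x-m)=M(x-m)^2\ge0$.
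- At $x=1/2$ it equals $\tfrac14\{m(1-4Mt)^2+2t(M-m)^3\}\ge0$.

It is concave in $x$ on $[\max(m,t),1/2]$, so it is non-negative throughout.

*Case 2: $\Delta>1/2$.* Now $(M-w)/(x-m)$ is a probability density, positive almost everywhere, and $\int\Gamma w$ is the average against it of
$$R(s)=M\bar\Gamma-(x-m)\Gamma(s).$$
This function is positive at $0$ and $1$, and concave on each of $[0,x]$, $[x,1-x]$ and $[1-x,1]$. It therefore suffices to show that $R(s)\ge0$ for $s\in\{x,1-x\}$.

At these points $G(t,s)\ge xt$. Maximising a quadratic in $t$ then gives
$$\begin{aligned}R(s)&\ge Mx(1-x)-(x-m)x-\kappa\{Mt(1-t)-2(x-m)xt\}\\&\ge Mx(1-x)-(x-m)x-m\{M-2(x-m)x\}^2\\&=(x-m)Q(x),\end{aligned}$$
where
$$Q(x)=M^2-(1+M)x+4mMx-4m(x-m)x^2.$$
The function $Q$ is concave on $[m,1/2]$, with $Q(m)=M^4-m^4>0$ and $Q(1/2)=0$. Hence $Q(x)\ge0$. ∎

Define
$$h(p,q)=\sup_{t,\theta}\varphi_t(\theta;p,q),\qquad I_{ab}(S)=\sum_{c\in\mathcal C_S}\omega_c\,h\big(\beta_c(a),\beta_c(b)\big).$$
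The function $I_{ab}$ is additive over layers. Convexity of $\psi_p$ gives $h(p,p)=0$. In both cases $\psi_p(\theta)\le p\theta+\theta^2/8$, so taking $t=1/2$ and $\theta=4(p-q)$ gives
$$h(p,q)\ge\tfrac12(p-q)^2.\tag{2}$$

**Proposition 8.** *In every $J$-model, $\kappa I_{ab}(S)<F_{ab}(S)\le I_{ab}(S)$.*

*Proof.* The upper bound holds term by term. For the lower bound, we claim that for distinct $p,q\in J$,
$$\varphi_{1/2}\Big(\frac{2(p-q)}{m+M};p,q\Big)\ge\kappa\,h(p,q),\tag{3}$$
with strict inequality except in the Gaussian case with $v(p)=v(q)=m$. By symmetry we may assume $p>q$.

In the Gaussian case, put $\sigma=\sqrt{v(p)}$ and $\sigma'=\sqrt{v(q)}$. Direct maximisation gives $h(p,q)=(p-q)^2/\{2(\sigma+\sigma')^2\}$, and (3) becomes
$$\frac{\sigma^2+\sigma'^2}2+\frac{4mM}{(\sigma+\sigma')^2}\le m+M.$$
The left side is strictly convex on $[\sqrt m,\sqrt M]^2$. It equals $m+M$ at the two diagonal corners and is smaller at the other two. The corner $v(p)=v(q)=M$ cannot occur, since $v$ is strictly concave. This proves the claim in the Gaussian case.

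In the Bernoulli case, let $\Psi(s)=\log(1+e^s)$, let $s_p$ and $s_q$ be the log-odds of $p$ and $q$, and put $\ell=s_p-s_q$. Then
$$\varphi_t(\theta;p,q)=(1-t)\{\Psi(s_p)-\Psi(s_p-t\theta)\}+t\{\Psi(s_q)-\Psi(s_q+(1-t)\theta)\}.$$
By Jensen's inequality this is maximised at $\theta=\ell$, where it equals
$$C(t)=(1-t)\Psi(s_p)+t\Psi(s_q)-\Psi(s_p-t\ell).$$
Thus $h(p,q)=\max_tC(t)$. Substitution also gives $\varphi_{1/2}(2x\ell;p,q)=\{C(x)+C(1-x)\}/2$ for $x\in[0,1]$.

The function $-C''/\ell^2$ takes the values of $v$ on $[q,p]$, so it lies in $(m,M)$ except at finitely many points. Its integral is $(p-q)/\ell$. Apply Proposition 7 to $C/\{\ell^2(m+M)\}$, with $m$ and $M$ divided by their sum. Then $2\Delta\ell=2(p-q)/(m+M)$, and (3) follows with strict inequality.

Finally, take $t=1/2$ and $u=2(\mathbf e_a-\mathbf e_b)/(m+M)$ in (1). By the rank condition, some class has $\beta_c(a)\ne\beta_c(b)$. Hence (3) gives the strict lower bound unless every such class is exceptional. In that event $u=(\mathbf e_a-\mathbf e_b)/m$ attains $I_{ab}(S)$, which is positive. ∎

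For upper bounds we use the convex conjugate $D(x\|p)=\sup_\theta\{\theta x-\psi_p(\theta)\}$. It equals $(x-p)^2/\{2v(p)\}$ in the Gaussian case, and the Kullback–Leibler divergence in the Bernoulli case. In both cases $D(x\|p)\le(x-p)^2/v(p)$ for $x\in[0,1]$.

**Proposition 9.** *If numbers $\tilde p_c,\tilde q_c\in[0,1]$ satisfy $\sum_{\mathcal C_S}\omega_c(\tilde p_c-\tilde q_c)\beta_c=0$, then*
$$F_{ab}(S)\le\max\Big\{\sum_{\mathcal C_S}\omega_cD\big(\tilde p_c\|\beta_c(a)\big),\ \sum_{\mathcal C_S}\omega_cD\big(\tilde q_c\|\beta_c(b)\big)\Big\}.$$

*Proof.* The definition of $D$ gives
$$\varphi_t(\theta;p,q)\le(1-t)D(\tilde p\|p)+tD(\tilde q\|q)+t(1-t)\theta(\tilde p-\tilde q).$$
Put $\theta=u^\top\beta_c$, multiply by $\omega_c$ and sum. The last terms cancel. ∎

### The construction

Fix distinct rational interior points $p_1,p_2,p_3$ of $J$ with $m'=v(p_1)<M'=v(p_2)$, and set
$$\kappa'=\frac{4m'M'}{(m'+M')^2},\qquad\mu=\frac{m'+M'}{4m'M'}.$$
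We can make $\kappa'$ as close to $\kappa$ as we wish. Define the vectors
$$\mathbf p=(p_1,p_1,p_2,p_2),\quad \mathbf d=(1,-1,1,-1),\quad \mathbf z=(1,-1,-1,1),\quad \mathbf g=\Big(\frac1{m'},-\frac1{m'},\frac1{M'},-\frac1{M'}\Big).$$
Note that $\mathbf z$ is orthogonal to $\mathbf 1$, $\mathbf p$ and $\mathbf d$.

We build undirected models whose communities are divided into *groups*. In every layer, the entries between different groups equal $p_1$. The diagonal block of a group is *silent* if it equals $p_3\mathbf 1\mathbf 1^\top$, and *loud* if it equals $p_3\mathbf 1\mathbf 1^\top+\gamma\mathbf I$, for a fixed small $\gamma>0$. There are two kinds of group.

A *plain pair* consists of two communities, and its block is silent or loud in each layer.

A *gadget* has a support $S$ and amplitudes $x_r>0$, $r\in S$. It consists of two *twins* $a,b$, a *helper* $h_s$ for each $s\in S$, and four *probes*. We call the twins and helpers *test* communities. Outside $S$ its block is silent or loud. In a layer $r\in S$ its block is the symmetric matrix in which:

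- all entries among test communities equal $p_3$;
- the entries among probes form the matrix $p_3\mathbf 1\mathbf 1^\top+\gamma_r\mathbf I$;
- the rows of $b$, $a$ and $h_s$, restricted to the probes, are respectively
$$\mathbf p,\qquad \mathbf p+\eta x_r\mathbf d,\qquad \mathbf p+y_{sr}\mathbf g.$$

To specify the coefficients, choose distinct small numbers $\tau_s>0$. If $S=\{s\}$, put $y_{ss}=\tau_sx_s$ and $\gamma_s=\gamma$. If $|S|\ge2$, put $y_{sr}=\tau_sx_r$ for $r\ne s$, and choose $y_{ss}<0$ and small non-zero $\gamma_r$ so that
$$\sum_{r\in S}x_ry_{sr}=0\quad(s\in S),\qquad\sum_{r\in S}x_r\gamma_r=0.\tag{4}$$
For each $r$, the numbers $y_{sr}$ are then distinct and non-zero. Here "small" means that all entries are interior to $J$ at $\eta=0$, and that $\gamma$ and the $|\gamma_r|$ are less than $|p_3-p_1|/2$. These coefficients are fixed first, and $\eta>0$ is then taken sufficiently small.

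To obtain invertible matrices, add $\nu\mathbf D^{(r)}$ to the matrix of layer $r$. Here $\mathbf D^{(r)}$ is diagonal, with entry $\gamma_r$ at the probes of each gadget whose support contains $r$, and entry $1$ elsewhere. Each determinant is a polynomial of degree $K$ in $\nu$, so at most $kK$ values of $\nu$ are excluded. We take any other $\nu\in(0,\eta^2/k]$, and call the resulting matrices $\mathbf B^{(r)}$.

Give the communities weights in $[1/2,2]$, equal on the four probes of each gadget. Since $F$ is homogeneous of degree one in the weights, we may postpone normalising them to proportions.

Say that layer $r$ *separates* two communities in any of the following cases:

- they lie in different groups;
- their common block is loud in layer $r$;
- they lie in a gadget whose support contains $r$, and are not its pair of twins.

**Proposition 10.** *The following hold for sufficiently small $\eta$. The threshold for $\eta$ and all constants depend only on $J$, the $p_i$, $\gamma$ and the sizes and coefficients of the gadgets used. They do not otherwise depend on $k$, $K$ or the weights.*

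(i) *If some layer of $T$ separates $a$ and $b$, then $F_{ab}(T)\ge c_0>0$.*

(ii) *If a plain pair $a,b$ is silent throughout $T$, then $F_{ab}(T)=O(\eta^4)$.*

(iii) *Let $a,b$ be the twins of a gadget with support $S$ and probe weight $\omega$, which is silent throughout $T\setminus S$. Then*
$$F_{ab}(T)=\vartheta\,\eta^2\omega\sum_{r\in T\cap S}\mu x_r^2+O(\eta^3),\qquad\vartheta=\begin{cases}\kappa'&\text{if }|S|\ge2\text{ and }S\subseteq T,\\1&\text{otherwise.}\end{cases}$$

*Proof.* (i) By (2) and Proposition 8, it suffices to find a column of the separating layer in which the two rows differ by at least a constant. For different groups, a loud block or two probes, use the column of either community. For a test community and a probe, use the column of the second twin. For two test communities, use a probe column.

(ii) The two rows differ only by $\nu$, in two classes per layer. Proposition 9 with $\tilde p_c=\tilde q_c=\beta_c(a)$ gives the bound $O(k\nu^2)=O(\eta^4)$.

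(iii) Call a class *main* if it is a probe column of this gadget in a layer of $T\cap S$. For the main class of probe $l$ in layer $r$, put
$$\delta_c=\beta_c(a)-\beta_c(b)=\eta x_r\mathbf d_l,\qquad v_c=v(\beta_c(b))\in\{m',M'\}.$$
On all other classes, the rows of the test communities agree apart from the diagonal terms $\nu$. These classes contribute $O(k\nu^2)=O(\eta^4)$ to each calculation below, where in Proposition 9 we give them $\tilde p_c=\tilde q_c=\beta_c(a)$.

On a main class, Taylor expansion gives, for $\theta=O(\eta)$,
$$\varphi_{1/2}\big(\theta;\beta_c(a),\beta_c(b)\big)=\tfrac14\theta\delta_c-\tfrac18\theta^2v_c+O(\eta^3).$$
Likewise, moving either mean by $\theta$ has divergence $\theta^2/(2v_c)+O(\eta^3)$. Summing over the four main classes of layer $r$, we have
$$\sum\frac{\delta_c^2}{8v_c}=\mu\eta^2x_r^2,\qquad\sum\delta_c^2=4\eta^2x_r^2,\qquad\sum\delta_c^2v_c=2(m'+M')\eta^2x_r^2.\tag{5}$$

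*Suppose that $\vartheta=1$.* Choose $s\in S\setminus T$, or the only element of $S$ if $|S|=1$. The vector $u=(\eta/\tau_s)(\mathbf e_{h_s}-\mathbf e_b)$ satisfies $u^\top\beta_c=\delta_c/v_c$ on every main class. With $t=1/2$, the first identity in (5) gives the lower bound. For the upper bound, apply Proposition 9 with $\tilde p_c=\tilde q_c=\beta_c(b)+\delta_c/2$ on the main classes.

*Suppose that $\vartheta=\kappa'$.* Take $t=1/2$ and $u=2(\mathbf e_a-\mathbf e_b)/(m'+M')$. By (5), layer $r\in S$ contributes
$$\frac{\omega\eta^2x_r^2}{m'+M'}+O(\eta^3)=\kappa'\mu\,\omega\eta^2x_r^2+O(\eta^3),\tag{6}$$
which gives the lower bound.

For the upper bound, extend $\mathbf z$ by zero outside the probes of this gadget. The vector $\mathbf B^{(r)}\mathbf z$, for $r\in S$, equals $y_{sr}\mathbf g^\top\mathbf z$ at $h_s$ and $(1+\nu)\gamma_r\mathbf z$ on the probes. It vanishes elsewhere, by orthogonality. Hence (4) gives
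$$\sum_{r\in S}x_r\mathbf B^{(r)}\mathbf z=0.\tag{7}$$
On the main classes, put
$$\tilde p_c=\beta_c(a)-\frac{\delta_cv_c}{m'+M'},\qquad\tilde q_c=\beta_c(b)+\frac{\delta_cv_c}{m'+M'}.$$
Then $\tilde p_c-\tilde q_c=\frac{M'-m'}{M'+m'}\eta x_r\mathbf z_l$, so (7) is the hypothesis of Proposition 9. By the last identity in (5), layer $r$ contributes the quantity (6) to each of the two divergence sums. ∎

### Proof of Theorem 2

Clearly (iii) implies (i).

To see that (i) implies (ii), fix $S$ and choose $a,b$ with $F(S)=F_{ab}(S)$. For any fractional partition $\lambda$ of $S$, Proposition 8 and additivity give
$$F(S)>\kappa I_{ab}(S)=\kappa\sum_T\lambda_TI_{ab}(T)\ge\kappa\sum_T\lambda_TF(T).$$

Now assume (ii). Since $f^*\ge f$ and $\kappa<1$, the function $f$ is positive. Choose $p_1,p_2$ so that $f(S)>\kappa'f^*(S)$ for every $S$. Writing $\alpha(T)=\sum_{r\in T}\alpha_r$, linear programming duality gives
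$$f^*(S)=\min\{\alpha(S):\ \alpha\in\mathbb R^S,\ \alpha(T)\ge f(T)\text{ for all }T\subseteq S\}.$$
For $|S|\ge2$, multiply a minimiser by $f(S)/\{\kappa'f^*(S)\}>1$. This gives a vector $\alpha^S$ with
$$\kappa'\alpha^S(S)=f(S),\qquad\alpha^S(T)>f(T)\quad(T\subsetneq S).$$
In particular, its entries are positive. For $S=\{r\}$, put $\alpha^S_r=f(S)$.

Choose $\zeta\in(0,1/2)$ so small that $(1+\zeta)/(1-\zeta)\le1+\epsilon$ and
$$(1-\zeta)\alpha^S(T)>(1+\zeta)f(T)\qquad\text{whenever }T\subsetneq S.\tag{8}$$
For each $S$, take one gadget with support $S$ and amplitudes $x_r=(\alpha^S_r/\mu)^{1/2}$, loud in all other layers. Give its probes weight $\omega_S\in[1-\zeta,1+\zeta]$, and give all test communities weight $1$.

Fix $T$. By Proposition 10, the value of $F_{ab}(T)$ is

- $\eta^2\omega_Tf(T)+O(\eta^3)$ for the twins of gadget $T$;
- $\eta^2\omega_S\alpha^S(T)+O(\eta^3)$ for the twins of a gadget $S\supsetneq T$;
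- at least $c_0$ for every other pair, since some layer of $T$ separates it.

By (8), the first of these is the smallest when $\eta$ is small. Therefore
$$\eta^{-2}F(T)-f(T)=(\omega_T-1)f(T)+O(\eta),\tag{9}$$
uniformly over the cube of weights $(\omega_S)$.

Fix $\eta$ so small that, for every $T$, the left side of (9) is negative on the face $\omega_T=1-\zeta$ and positive on the face $\omega_T=1+\zeta$. Fix also an admissible $\nu$, which does not depend on the weights.

Each $F_{ab}(T)$ is a finite-valued supremum of linear functions of the weights. It is therefore convex, and continuous on the open positive orthant. The Poincaré–Miranda theorem [13] states that a continuous map on a cube has a zero if each of its coordinates takes opposite signs on the corresponding pair of opposite faces. So some choice of weights gives $F(T)=\eta^2f(T)$ for all $T$ simultaneously. Normalising the weights proves (iii). ∎

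### Proof of Theorem 6

It remains to prove hardness, which we do by reduction from 3-SAT [5]. Choose $p_1,p_2$ and a rational $\epsilon>0$ such that
$$\kappa_2:=\max\{2\epsilon^2,\ \kappa'(1+2\epsilon^2)\}<\kappa_1.$$

Given a formula, create a layer $0$ and one layer for each literal. For each variable, take a gadget supported on layer $0$ and the layers of its two literals, with amplitudes $1,\epsilon,\epsilon$, and silent elsewhere. Use the same rational coefficients for all these gadgets. For each clause, take a plain pair that is loud in the layers of its literals and silent elsewhere. Give every community weight $1$.

Call $T$ *good* if it contains layer $0$, contains no two complementary literals, and contains a literal of every clause. A good set exists exactly when the formula is satisfiable.

If $T$ is good, then every pair of communities, other than the twins of a gadget, is separated by a layer of $T$. Moreover, $T$ contains the whole support of no gadget. Proposition 10 gives
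$$F(T)\ge\mu\eta^2-O(\eta^3).$$

If $T$ is not good, one of the following occurs.

- It omits layer $0$, and any pair of twins has $F_{ab}(T)\le2\epsilon^2\mu\eta^2+O(\eta^3)$.
- It contains the support of a gadget, whose twins have $F_{ab}(T)\le\kappa'(1+2\epsilon^2)\mu\eta^2+O(\eta^3)$.
- It misses a clause, whose plain pair has $F_{ab}(T)=O(\eta^4)$.

In every case $F(T)\le\kappa_2\mu\eta^2+O(\eta^3)$.

The constants do not depend on the formula. We can therefore fix one rational $\eta$ such that, for every satisfiable formula, every $S$ with $F(S)\ge\kappa_1\max_TF(T)$ is good. An admissible $\nu$ is found by computing determinants at the values $\eta^2/(jk)$, $j=1,\dots,kK+1$, so the model is built in polynomial time. Checking whether the returned set is good then decides satisfiability. ∎

### Proof of Proposition 5

Write $w=\epsilon^{3/2}$. In layer $r$, the periphery class has $\beta_c=(\epsilon y_r,\epsilon)$ and weight $1-w$. The core class has $\beta_c=(\epsilon,1/2)$ and weight $w$. The $y_r$ remain bounded as $\epsilon\to0$, and the matrices are invertible for small $\epsilon$. Put
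$$\sigma_T=\sum_{r\in T}(y_r-1)(y_r-2\epsilon).$$
Each $r<k$ contributes $-(1/4-\epsilon)$, and $r=k$ contributes $(k-1)(1/4-\epsilon)$. Hence $\sigma_{[k]}=0$, while $|\sigma_T|\ge1/4-\epsilon$ for $T\ne[k]$.

For the lower bound, take $t=1/2$ and $u=\tau(1/\epsilon,-2)$. Then $u^\top\beta_c$ vanishes on the core classes and equals $\tau(y_r-2\epsilon)$ on the periphery classes. In both cases $\psi_p(\theta)\le p\theta+p\theta^2$ for $|\theta|\le1$. So, for $|\tau|$ below a constant depending only on $k$,
$$F(T)\ge(1-w)\,\epsilon\,\big(\tfrac14\tau\sigma_T-C_k\tau^2\big).$$
For $T\ne[k]$, a small fixed $\tau$ with the sign of $\sigma_T$ gives $F(T)=\Omega(\epsilon)$.

For the upper bound, put $s=\sum_r(y_r-1)$. The equation $\sigma_{[k]}=0$ gives
$$\sum_r(y_r-1)y_r=2\epsilon s,\qquad(1-2\epsilon)s=-\sum_r(y_r-1)^2<0.$$
In Proposition 9, leave the means of the periphery classes unchanged. These classes contribute $2(1-w)\epsilon^2s\,(\epsilon,1/2)$ to the constraint. We cancel this by taking, on every core class,
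$$\tilde q_c=0,\qquad\tilde p_c=-\frac{2(1-w)\epsilon^2s}{kw}.$$
Here $\tilde p_c$ is positive and $O(\epsilon^{1/2})$, so $D(\tilde p_c\|\epsilon)$ and $D(0\|1/2)$ are both $O(1)$. Hence $F([k])=O(w)$. ∎

### Proof of Proposition 1(ii)

Write $\mathbf A=\mathbf A_S$ and $\mathbf P=\mathbf Z\mathbf N^\top$, where $\mathbf Z$ is the community membership matrix. The non-zero singular values of $\mathbf Z$ and $\mathbf N$, of which there are $K$ each, have order $n^{1/2}$. Also $\|\mathbb E\mathbf A-\mathbf P\|\le k^{1/2}$.

For unit vectors $x,y$, Hoeffding's inequality bounds the probability that $|x^\top(\mathbf A-\mathbb E\mathbf A)y|>s$ by $2e^{-s^2}$. A union bound over $1/4$-nets, which have size $e^{O(n)}$, shows that $\|\mathbf A-\mathbf P\|\le n^{3/4}$ outside an event of probability $e^{-\Omega(n^{3/2})}$. This event is negligible on the exponential scale $n$.

On its complement, put $\mathbf\Pi=\mathbf I-\mathbf V\mathbf V^\top$. By Weyl's inequality,
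$$\|\mathbf P\mathbf\Pi\|\le\|\mathbf A\mathbf\Pi\|+\|\mathbf A-\mathbf P\|\le2n^{3/4},$$
so $\|\mathbf\Pi\mathbf N\|=O(n^{1/4})$. For large $n$, both $\mathbf V^\top\mathbf N$ and $\mathbf\Sigma$ are therefore invertible, and so is $\mathbf L$.

We have $\mathbf X_S\mathbf L=n^{-1}\mathbf A(\mathbf I-\mathbf\Pi)\mathbf N$, and the rows of $\mathbf A$ have norm $O(n^{1/2})$. Hence the $i$th row of $\mathbf X_S\mathbf L$ is within $O(n^{-1/4})$ of the $i$th row $\xi_i$ of $n^{-1}\mathbf A\mathbf N$. For a node $i$ in community $a$,
$$\frac1n\log\mathbb E\,e^{nu^\top\xi_i}\longrightarrow\Lambda_a(u):=\sum_{\mathcal C_S}\omega_c\,\psi_{\beta_c(a)}(u^\top\beta_c).$$

*Achievability.* Let $0<\epsilon<E(S)$. For each pair $a<b$, choose $t,u$ for which the sum in (1) exceeds $E(S)-\epsilon$. Prefer $a$ to $b$ at the point $\xi$ when
$$u^\top\xi>\Lambda_b((1-t)u)-\Lambda_a(-tu),$$
and prefer $b$ otherwise. By Markov's inequality, allowing for the $O(n^{-1/4})$ perturbation, each of the two error probabilities is at most
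$$\exp\big\{n\big[(1-t)\Lambda_a(-tu)+t\Lambda_b((1-t)u)\big]+o(n)\big\}\le e^{-n(E(S)-\epsilon)+o(n)}.$$
Let $\chi$ return the label preferred to all others if there is one, and the label $1$ otherwise. This is a classifier, and $R_n(\chi)\le e^{-n(E(S)-\epsilon)+o(n)}$.

*Converse.* Choose $a,b$ attaining the minimum in (1). The conjugates $\Lambda_a^*$ and $\Lambda_b^*$ are convex and lower semicontinuous. Both are finite precisely on the compact set
$$\mathcal Z=\Big\{\sum_{\mathcal C_S}\omega_cs_c\beta_c:\ s_c\in[0,1]\Big\},$$
which has non-empty interior. The minimax theorem and Fenchel duality [8] give
$$\min_{\mathcal Z}\max(\Lambda_a^*,\Lambda_b^*)=\sup_{t\in(0,1)}\min_{\mathcal Z}\big\{(1-t)\Lambda_a^*+t\Lambda_b^*\big\}=E(S).$$

By convexity this minimum can be approached from the interior of $\mathcal Z$, where both conjugates are continuous. So for any $\epsilon>0$, both are less than $E(S)+\epsilon$ on some non-empty open set. Any classifier $\chi$ is constant on a ball in that set, and its value there is wrong for at least one of $a$ and $b$.

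The limits $\Lambda_a$ and $\Lambda_b$ are finite and differentiable everywhere. The Gärtner–Ellis theorem [7, Theorem 2.3.6] therefore gives a large deviation principle for $\xi_i$ in each of the two communities, with rate functions $\Lambda_a^*$ and $\Lambda_b^*$. Its lower bound, applied to the concentric open ball of half the radius, yields
$$R_n(\chi)\ge e^{-n(E(S)+\epsilon)-o(n)}.$$
Letting $\epsilon\to0$ in the two bounds completes the proof. ∎
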